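\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Near Optimality and Spurious Information in POMDP Approximations of Elliptic Diffusions with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider controlled diffusions of which only some coordinates are observed. The action set is compact, the drift and costs are bounded and Lipschitz, and the covariance is smooth, bounded and uniformly elliptic. The whole covariance may depend on the hidden state and on the action, so in general no reference measure exists. Optimal costs are taken over piecewise constant policies, under finite horizon or discounted criteria. (i) For every discretization whose one-step law has a first order Hellinger expansion with a cubic correction, we identify the limit of the optimal costs of the resulting partially observable Markov decision process (POMDP). It is the optimal cost of the diffusion equipped with an explicit additional sensor, created by the discretization. (ii) If the signal of this sensor can be recovered from the true observations, then optimal policies of the POMDP are near optimal for the diffusion. (iii) This is always the case for the Euler--Maruyama scheme written in the observed and hidden coordinates, and the conclusion extends to its finite quantizations. (iv) It can fail for the same scheme after a smooth change of coordinates, even for a planar Brownian motion.
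\end{abstract}

\section{Introduction}

A partially observed diffusion is usually controlled by discretizing it, solving the resulting POMDP, and feeding sampled measurements to the policy so obtained. Two things must hold for this to work. The discrete model must not tell the controller more about the hidden state than the diffusion does. Moreover, its optimal policies, which have no regularity uniform in the step size, must still perform well on real data.

The existing theory concerns observations of the form
\begin{equation}\label{classical}
dY_t=g(X_t)\,dt+dB_t ,
\end{equation}
which become a Brownian motion under an equivalent reference measure. This device underlies the existence results of Fleming and Pardoux \cite{FP} and El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ}. Li, Tan and Tang \cite{LTT} combined it with the method of \cite{KD} to prove convergence of discrete-time optimal costs, and Pradhan and Y\"uksel \cite{PY} obtained near optimality of sampled policies. Our starting point is the work of Demirci, Pradhan and Y\"uksel \cite{DPY}. They show that optimal policies of the Euler--Maruyama POMDP, and of its finite quantizations, are near optimal under \eqref{classical} when the signal noise is uncontrolled and independent of $B$. Their argument compares the two models uniformly over policies through the reference measure.

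The situation changes when the covariance of $Y$ depends on the hidden state, as with stochastic volatility or range dependent sensors. The quadratic variation of $Y$ then reveals a function of the state exactly. The covariations of that function reveal further functions, and so on. Even the filtering problem is singular \cite{JL,CKX}. The Euler--Maruyama chain need not approach the sampled diffusion in total variation (see \cite[Remark 3.1]{Cl}), and costs need not converge uniformly over policies (Remark~\ref{rem:nonuniform} below). We know of no near optimality theorem in this setting. In economics, discrete models with the same diffusion limit are known to carry different amounts of information about a hidden action \cite{FL,SS}. Theorem~\ref{thm:limit} describes such an effect for a hidden controlled state.

\subsection*{Contributions}
We study
\begin{equation}\label{sde}
dZ_t=b(Z_t,U_t)\,dt+\sigma(Z_t,U_t)\,dW_t,\qquad Z_t=(Y_t,X_t),
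\end{equation}
where only $Y$ is observed. All results assume a compact action set, bounded Lipschitz drift and costs, and a smooth, bounded, uniformly elliptic covariance (Assumptions~\ref{A1} and~\ref{A2}). This is more smoothness than in \cite{DPY}, but no structure is imposed on the noise. Optimal costs are taken over piecewise constant policies that see the continuous path of $Y$.

\begin{enumerate}
\item \textbf{The Limit of a Discretized Problem.} To each regular scheme (Definition~\ref{def:regular}) we attach a function $\Gamma(z,u)$, the normalized skewness of its observed increments. We prove that the optimal costs of the scheme converge to the optimal cost of \eqref{sde} for a controller that observes both $Y$ and
\begin{equation}\label{ghost}
dG_t=\Gamma(Z_t,U_t)\,dt+dB'_t,\qquad G_0=0,
\end{equation}
where $B'$ is an independent Brownian motion (Theorem~\ref{thm:limit}). We call $G$ the \emph{spurious sensor} of the scheme.

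\item \textbf{Near Optimality of Discrete-Time Policies.} Suppose that $\Gamma$ can be recovered from the path of $Y$. We bound the loss of any sampled policy on the diffusion in terms of its cost in the scheme, and deduce that near optimal policies of the scheme are near optimal for the diffusion (Theorem~\ref{thm:policy}). The Euler--Maruyama scheme for \eqref{sde} has $\Gamma=0$, so this applies to it and to its finite quantizations (Corollary~\ref{cor:finite}). The convergence statements also hold for the discounted criterion (Theorem~\ref{thm:disc}).

\item \textbf{Dependence on Coordinates.} The Euler--Maruyama scheme written in other smooth coordinates is still regular, but its spurious sensor can be informative. We give an example in which the optimal costs converge to the wrong limit and the optimal policies are not near optimal (Theorem~\ref{thm:example}).
\end{enumerate}

The proofs let the controller of the diffusion manufacture data for the discrete policy. They adapt three known ideas: polynomial corrections of nearly Gaussian increments \cite{Da}, couplings with a restoring drift \cite{HMS,KS}, and linear feedback coding over a Gaussian channel \cite{SK}.

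Section~\ref{sec:model} sets up the model and the one-step estimates. Section~\ref{sec:main} contains the main results, Section~\ref{sec:coord} the example, and Section~\ref{sec:quant} the finite models.

\section{Continuous Time Model and Its Discrete-Time Approximations}\label{sec:model}

\subsection{The Control Problem}
In \eqref{sde}, $Y_t\in\R^M$, $X_t\in\R^d$ and $n=M+d$. We take $Y_0=0$ and let $X_0$ have an arbitrary law, independent of $W$. Put $a=\sigma\sigma^\top$. Let $\cL$ be the class of bounded functions on $\R^n\times\U$ that are Lipschitz in $z$ uniformly in $u$, and continuous in $u$ uniformly in $z$.

\begin{assumption}\label{A1}
\textbf{Regularity.} The space $\U$ is compact metric. The coefficients $b,a$ and the costs $c,c_T$ belong to $\cL$. The $z$-derivatives of $a$ of every order exist and are bounded on $\R^n\times\U$.
\end{assumption}

\begin{assumption}\label{A2}
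\textbf{Nondegeneracy.} For some $K$, we have $K^{-1}I\le a\le KI$.
\end{assumption}

Both assumptions are in force throughout. All laws below depend on $\sigma$ only through $a$, so we take $\sigma$ to be the lower triangular Cholesky factor of $a$. Let $A$ and $\tau$ be the upper left $M\times M$ blocks of $a$ and $\sigma$, and put $\beta=\sigma^{-1}b$. Writing $v^Y$ for the first $M$ coordinates of $v$, we have $A=\tau\tau^\top$ and $(\sigma v)^Y=\tau v^Y$.

An \emph{admissible policy} consists of times $0=t_0<\dots<t_L=T$ and Borel maps $\gamma_j$. It applies $U_t=\gamma_j(Y_{[0,t_j]})$ on $[t_j,t_{j+1})$ and takes the terminal action $U_T=\gamma_L(Y_{[0,T]})$. Set
\[
J(\gamma)=\E\Big[\int_0^Tc(Z_t,U_t)\,dt+c_T(Z_T,U_T)\Big],\qquad J^*=\inf_\gamma J(\gamma).
\]
For a vector valued $\Gamma\in\cL$, let $J^*_\Gamma\le J^*$ be the infimum when the maps may also depend on the past of the process \eqref{ghost}. By Fubini's theorem, independent randomization does not lower these infima or their discrete-time analogues.

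\begin{remark}
If $a$ does not depend on $u$, then $J^*$ is the usual infimum over all $Y$-progressive controls in the weak formulation. Indeed, under the driftless law the cost is an expectation weighted by a Girsanov density. It is continuous under convergence of $U$ in measure, and step processes are dense. If $a$ depends on $u$, adaptedness to $Y$ is too weak a requirement, since the quadratic variation of $Y$ may reveal the control itself.
\end{remark}

\begin{definition}
A function $f(z,u)$ is \emph{observable} if, for each $h>0$, there is a Borel map $F_h$ such that $F_h(u,Y_{[0,h]})=f(z,u)$ almost surely, for the diffusion started at any $z$ under any constant action $u$.
\end{definition}

\subsection{Regular Schemes}
Let $h$ be the step size, always assumed sufficiently small, and put $\eps=\sqrt h$. Constants $C$ and terms $O(\cdot)$ are uniform in $h$, the state, the action, the time index and the policy.

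Let $\varphi$ denote the standard Gaussian density in any dimension. Let $H_\alpha$ be the monic Hermite polynomials on $\R^n$, and let $\cH_j$ be the span of those with $|\alpha|=j$. We write $H_{ij}$ and $H_{ijk}$ for those with leading terms $\omega_i\omega_j$ and $\omega_i\omega_j\omega_k$. For a vector field $v$, put $\partial^*v=\omega\cdot v-\operatorname{div}v$. If $\mathbf 1_i$ is the $i$th unit vector, then
\begin{equation}\label{hermite}
\partial^*(H_{jk}\mathbf 1_i)=H_{ijk},\qquad \partial^*\nabla f=3f\quad(f\in\cH_3).
\end{equation}
Let $\psi:\R^M\to\R^\ell$ list the elements $H_\alpha$ of $\cH_3$ that depend on $\omega^Y$ alone, normalized in $L^2(\varphi)$.

We say that a density $p$, depending on $\eps$ and other parameters, \emph{has score} $H$ if each of its moments is uniformly bounded and
\[
\big\|\sqrt p-\sqrt\varphi\,(1+\eps H/2)\big\|_{L^2}\le C\eps^2 .
\]
Here $H$ is a polynomial of degree at most three with uniformly bounded coefficients. By the Cauchy--Schwarz inequality, this implies
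\begin{equation}\label{expect}
\int Fp=\int F\,(1+\eps H)\,\varphi+O(\eps^2),
\end{equation}
uniformly over functions $F$ dominated by a fixed polynomial. The Hellinger distance between two densities is $\|\sqrt p-\sqrt{p'}\|_{L^2}$.

\begin{definition}\label{def:regular}
A \emph{regular scheme} is a family of controlled Markov chains
\[
\zeta_{k+1}=\zeta_k+\eps\,\sigma(\zeta_k,U_k)\,\omega_k,\qquad \zeta_0=Z_0,
\]
in which $\omega_k$ has conditional density $r_h(\zeta_k,U_k;\cdot)$, where $r_h$ is Borel and $r_h(z,u;\cdot)$ has score $\beta(z,u)\cdot\omega+S(z,u;\omega)$. We require $S(z,u;\cdot)\in\cH_3$, with coefficients in $\cL$ that do not depend on $h$. The signal of the spurious sensor is
\[
\Gamma(z,u)=\int S(z,u;\omega)\,\psi(\omega^Y)\,\varphi(\omega)\,d\omega .
\]
\end{definition}

The Euler--Maruyama scheme has $r_h=\varphi(\cdot-\eps\beta)$. It is regular, with $S=0$ and $\Gamma=0$.

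A scheme defines a POMDP with state $\zeta_k$ and measurement $\zeta^Y_k$. A \emph{sampled policy} is a sequence of Borel maps $U_k=\gamma_k(\zeta_0^Y,\dots,\zeta^Y_k)$. With $h=T/N$, put
\[
\mathcal C_h=\sum_{k<N}h\,c(\zeta_k,U_k)+c_T(\zeta_N,U_N),\qquad J_h(\gamma)=\E\,\mathcal C_h,\qquad J_h^*=\inf_\gamma J_h(\gamma).
\]
We apply a sampled policy to the diffusion by holding the action $\gamma_k(Y_0,Y_h,\dots,Y_{kh})$ on $[kh,(k+1)h)$. Its cost there is $J(\gamma)$.

\subsection{Regularity Properties of the One-Step Laws}
The first lemma is a Hellinger form of Watanabe's expansion \cite{Wa}. Malliavin weights are used for a similar purpose in \cite{Cl}.

\begin{lemma}\label{lem:malliavin}
Let $F^\eps$, $\eps\in[0,1]$, be $\R^n$-valued Wiener functionals that are smooth in $\eps$. Suppose that $F^\eps$ and each of its $\eps$-derivatives are uniformly bounded in every Malliavin--Sobolev norm, and that the inverse Malliavin matrices are uniformly bounded in every $L^p$. Suppose also that $F^0$ is standard Gaussian and that $\E[\partial_\eps F^0\mid F^0=\omega]=v(\omega)$ is a quadratic polynomial. Then the density of $F^\eps$ has score $\partial^*v$.
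\end{lemma}

\begin{proof}
Integration by parts \cite[Proposition 2.1.4]{Nu} shows that the density $p_\eps(\omega)$ is smooth in $(\eps,\omega)$. It also gives $\partial_\eps^j\E f(F^\eps)=\E[f(F^\eps)\Xi_j^\eps]$ for test functions $f$, with weights $\Xi_j^\eps$ bounded in every $L^p$. Hence $\partial^j_\eps p_\eps=p_\eps\,\pi_j$, where $\pi_j=\E[\Xi_j^\eps\mid F^\eps=\cdot\,]$. For $t>0$,
\[
\big|\partial_\eps^2\sqrt{p_\eps+t\varphi}\big|\le\sqrt{p_\eps}\,\big(|\pi_2|/2+\pi_1^2/4\big),
\]
and the right side is bounded in $L^2$. Also $\partial_\eps p_0=\varphi\,\partial^*v$, since $\partial_\eps\E f(F^\eps)|_{\eps=0}=\int\nabla f\cdot v\,\varphi$. Apply Taylor's formula to $\sqrt{p_\eps+t\varphi}$ and let $t\to0$.
\end{proof}

\begin{lemma}\label{lem:exact}
Exact sampling of \eqref{sde} is a regular scheme. Denote its functions $S$ and $\Gamma$ by $S^0$ and $\Gamma^0$. Then $\tau$ and $\Gamma^0$ are observable.
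\end{lemma}

\begin{proof}
Fix $(z,u)$ and put $\sigma_0=\sigma(z,u)$. The moments of $\sigma_0^{-1}(Z_h-z)/\eps$ are bounded. By Girsanov's theorem, freezing the drift at $b(z,u)$ changes the law on $[0,h]$ by $O(h^2)$ in relative entropy, hence by $O(\eps^2)$ in Hellinger distance. After freezing and Brownian scaling, the normalized increment has the law of $F^\eps_1$, where
\[
F^\eps_t=\eps\beta(z,u)\,t+\int_0^t\sigma_0^{-1}\sigma(z+\eps\sigma_0F_s^\eps,u)\,dW_s .
\]
This equation is smooth and uniformly elliptic, uniformly in $(\eps,z,u)$. The standard estimates \cite[Sections 2.2--2.3]{Nu}, \cite{Wa} therefore give the bounds required in Lemma~\ref{lem:malliavin}.

Let $\Sigma_{ijk}$ be the derivative at $x=0$, with respect to $x_k$, of the $(i,j)$ entry of $\sigma_0^{-1}\sigma(z+\sigma_0x,u)$. The $i$th component of $\partial_\eps F_1^0$ is $\beta_i+\sum_{j,k}\Sigma_{ijk}\int_0^1W^k\,dW^j$, and $\E[\int_0^1W^k\,dW^j\mid W_1]=H_{jk}(W_1)/2$. By \eqref{hermite},
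\[
S^0=\tfrac12\sum_{i,j,k}\Sigma_{ijk}H_{ijk}=\tfrac14\sum_{i,j,k}(\Sigma_{ijk}+\Sigma_{jik})H_{ijk}.
\]
Differentiating $a=\sigma\sigma^\top$ gives
\[
\Sigma_{ijk}+\Sigma_{jik}=\sum_{p,q,r}(\sigma_0^{-1})_{ip}(\sigma_0^{-1})_{jq}(\sigma_0^{-1})_{kr}R^{pqr},\qquad R^{pqr}=\sum_l(\partial_la^{pq})\,a^{lr}.
\]
These coefficients lie in $\cL$, because $\nabla_za\in\cL$ by interpolation between $a$ and $\nabla_z^2a$.

Only the terms with $i,j,k\le M$ contribute to $\Gamma^0$. Since $\sigma_0^{-1}$ is lower triangular, $\Gamma^0$ is a function of $A$ and of the $R^{pqr}$ with $p,q,r\le M$. Now $A(Z_t,u)$ is the time derivative of $\langle Y\rangle_t$, and $R^{pqr}(Z_t,u)$ is the time derivative of $\langle A^{pq}(Z,u),Y^r\rangle_t$. Covariations of It\^o processes with bounded coefficients are almost sure limits of sums along dyadic partitions. Thus $A(z,u)$ and these $R^{pqr}(z,u)$ are given by fixed Borel functionals of $Y_{[0,h]}$.
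\end{proof}

\begin{remark}\label{rem:nonuniform}
For the Euler--Maruyama scheme, $\sup_\gamma|J(\gamma)-J_h(\gamma)|$ need not vanish. Take $dY=\tau(Y)\,dW^1$ with $\tau(y)=2+\sin y$. Given samples $y_k$, put $\omega_k=(y_{k+1}-y_k)/(\eps\tau(y_k))$ and consider the statistic $\eps\sum_k\tau'(y_k)(\omega_k^3-3\omega_k)$. It has mean zero in the scheme. For the diffusion, its mean tends to $3\E\int_0^T\tau'(Y_t)^2dt>0$ by \eqref{expect}. Its second moment is bounded in both models. Truncate it at a large level and use it as the terminal action, with $c=0$ and $c_T(z,u)=u$.
\end{remark}

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_\eps(x)=\chi(\eps^{1/4}|x|)$ and $\psi_\eps=\chi_\eps\psi$.

\begin{lemma}\label{lem:maps}
Let $\xi$ have a density with score $H$.
\begin{enumerate}
\item[(i)] Let $v_1,v_2$ be vector fields with entries in $\cH_2$ and bounded coefficients. Suppose that $v_1$ depends only on $\xi^Y$ and that its last $d$ components vanish. Put $v(\xi)=\chi_\eps(\xi^Y)v_1(\xi)+\chi_\eps(\xi)v_2(\xi)$. Then $\xi+\eps v(\xi)$ has score $H+\partial^*v_1+\partial^*v_2$.
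\item[(ii)] For a matrix $P$ and a vector $q$, the Hellinger distance between the laws of $\xi$ and $P\xi+q$ is at most $C(\eps^2+|P-I|+|q|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a diffeomorphism $\Psi$, the map $f\mapsto(f\circ\Psi)|\det D\Psi|^{1/2}$ is an isometry of $L^2$. It sends the square root of the density of $\Psi(\xi)$ to that of $\xi$.

(i) We have $|\eps Dv|\le C\eps^{3/4}$, $|\eps v|\le C\eps^{1/2}$ and $|\eps\,\xi\cdot v|\le C\eps^{1/4}$. Hence $\Psi=\mathrm{id}+\eps v$ is a diffeomorphism and moments remain bounded. Put $H'=H+\partial^*v_1+\partial^*v_2$. By Taylor's formula, the isometry sends $\sqrt\varphi\,(1+\eps H'/2)$ to
\[
\sqrt\varphi\,\big(1+\eps(H'-\xi\cdot v+\operatorname{div}v)/2\big),
\]
up to an error dominated by $\eps^2\sqrt\varphi$ times a fixed polynomial. We have $H'-\partial^*v=H$ on $\{|\xi|\le\eps^{-1/4}\}$, and the Gaussian tail outside this ball is $O(\eps^2)$ in $L^2$.

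(ii) We may assume $|P-I|+|q|\le1/2$. By the mean value theorem, the isometry for $\Psi(\xi)=P\xi+q$ moves $\sqrt\varphi\,(1+\eps H/2)$ by at most $C(|P-I|+|q|)$.
\end{proof}

The next lemma is a form of the classical bound by the Hellinger process \cite[Chapter V]{JS}. We include the proof because we need it for a filtration larger than the natural one.

\begin{lemma}\label{lem:sequential}
Let $(x_k)_{k\le N}$ be adapted to a filtration $(\cF_k)$. Let $Q$ be a law on paths with the same initial distribution. Let $d_k$ be the Hellinger distance between the law of $x_{k+1}$ given $\cF_k$ and the transition kernel of $Q$ at $(x_0,\dots,x_k)$. Then the total variation distance between the law of $(x_k)$ and $Q$ is at most $5\sqrt\Delta$, where $\Delta=\E\sum_{k<N}d_k^2$.
\end{lemma}

\begin{proof}
At each step, take the density of the absolutely continuous part of the kernel of $Q$ with respect to the conditional law, evaluated at the next state. Let $L_k$ be the product of the first $k$ such factors. Backward induction gives $\E[L_Nf]\le\int f\,dQ$ for $f\ge0$, so the distance is at most $\E(1-L_N)^+$.

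Let $\iota$ be the first $k$ with $L_k\ge4$, or $N$ if there is none. Then $\E L_\iota\le1$ and
\[
\E\sqrt{L_\iota}=1-\tfrac12\E\sum_{k<\iota}\sqrt{L_k}\,d_k^2\ge1-\Delta .
\]
Hence $\E(1-\sqrt{L_\iota})^2\le2\Delta$ and $\mathbb P(\iota<N)\le2\Delta$. Since $(1-x)^+\le2|1-\sqrt x|$, we obtain $\E(1-L_N)^+\le2\Delta+2\sqrt{2\Delta}$. This suffices for $\Delta\le1$, and the other case is trivial.
\end{proof}

\section{Main Results}\label{sec:main}

Fix a regular scheme. We first show that the controller of the diffusion can reproduce this scheme with any observed skewness that it is able to compute. The two main theorems come from two choices of that skewness.

\subsection{Simulation of a Scheme from the Diffusion}\label{sec:sim}
Fix a sampled policy $\gamma$. A path $\zeta$ determines the actions $U_k$, the normalized increments $\omega_k$, and
\begin{equation}\label{sk}
\begin{split}
\Gamma_k&=\Gamma(\zeta_k,U_k),\\
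s_k&=\psi_\eps(\omega_k^Y)-\int\psi_\eps(\omega^Y)\,r_h(\zeta_k,U_k;\omega)\,d\omega=\psi_\eps(\omega_k^Y)-\eps\Gamma_k+O(\eps^2).
\end{split}
\end{equation}
The last equality follows from \eqref{expect}. Note that $|\eps s_k|\le C\eps^{1/4}$.

We adjoin an independent random seed $m_0$ and variables $\nu_k\in\R^\ell$. A \emph{tilt} is a sequence of Borel functions $\theta_k$ of $(m_0,\zeta_0,\dots,\zeta_k,\nu_0,\dots,\nu_{k-1})$, with values in a fixed ball $\{|\theta|\le\varrho\}\subset\R^\ell$. Let $Q^\theta$ be the law of $(m_0,\zeta,\nu)$ under which $(\omega_k,\nu_k)$ has conditional density
\begin{equation}\label{tilted}
r_h(\zeta_k,U_k;\omega_k)\,\big(1+\eps(\theta_k-\Gamma_k)\cdot s_k\big)\;\varphi(\nu_k-\eps\Gamma_k).
\end{equation}
Write $Q$ for the case $\theta_k=\Gamma_k$. Under $Q$, the path $\zeta$ follows the scheme. Since $\sqrt{1+x}=1+x/2+O(x^2)$ for $|x|\le1/2$, the $\omega$-marginal of \eqref{tilted} has score
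\begin{equation}\label{tiltscore}
\beta\cdot\omega+S+(\theta_k-\Gamma)\cdot\psi,\qquad\text{with coefficients evaluated at }(\zeta_k,U_k).
\end{equation}

We now construct a path $\zeta$ along the diffusion. Write $Z_k=Z_{kh}$, and let $\cF_k$ be generated by $m_0$, $Z_0$ and the paths of $W$ and $B'$ up to time $kh$. Let $\hat\theta_k$ be $\cF_k$-measurable with $|\hat\theta_k|\le\varrho$. Suppose that it is almost surely a Borel function of $m_0$ and the observations up to time $(k+1)h$.

Start from $\zeta_0=Z_0$. At step $k$, apply $U_k=\gamma_k(\zeta_0^Y,\dots,\zeta_k^Y)$ to the diffusion for a time $h$. With all coefficients evaluated at $(Z_k,U_k)$, put
\[
\xi_k=\sigma^{-1}(Z_{k+1}-Z_k)/\eps,\qquad \nu_k=(G_{(k+1)h}-G_{kh})/\eps,\qquad v_1=\tfrac13\nabla\big((\hat\theta_k-\Gamma^0)\cdot\psi\big).
\]
The polynomial $(S-\Gamma\cdot\psi)-(S^0-\Gamma^0\cdot\psi)$ is a combination of cubic Hermite polynomials, each involving a hidden coordinate. By \eqref{hermite}, it equals $\partial^*v_2$ for a field $v_2$ with entries in $\cH_2$ and $v_2^Y=0$. We choose $v_2$ by a fixed linear rule. Combine $v_1$ and $v_2$ into $v$ as in Lemma~\ref{lem:maps}, and set
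\begin{equation}\label{virtual}
\tilde\xi_k=\xi_k+\eps v(\xi_k),\qquad \zeta_{k+1}=\zeta_k+\eps\,\sigma(Z_k,U_k)\,\tilde\xi_k+\eps\,(Z_k-\zeta_k).
\end{equation}
The last term is a restoring drift as in \cite{HMS,KS}.

The first $M$ coordinates of \eqref{virtual} are
\begin{equation}\label{virtualY}
\zeta^Y_{k+1}=\zeta_k^Y+(Y_{(k+1)h}-Y_{kh})+h\,\tau\,\chi_\eps(\xi_k^Y)\,v_1^Y(\xi_k^Y)+\eps\,(Y_{kh}-\zeta_k^Y),
\end{equation}
where $\xi_k^Y=\tau^{-1}(Y_{(k+1)h}-Y_{kh})/\eps$. By Lemma~\ref{lem:exact} and the Markov property, the controller knows $\tau(Z_k,U_k)$ and $\Gamma^0(Z_k,U_k)$ at time $(k+1)h$. It can therefore compute $\tilde\xi^Y_k$ and $\zeta_{k+1}^Y$ at that time. We have thus defined an admissible policy $\hat\gamma$, which uses $G$ and $m_0$ only through $\hat\theta$. The hidden coordinates of $\zeta$ serve only in the analysis.

\begin{proposition}\label{prop:sim}
Evaluate $s_k$ and a tilt $\theta_k$ on the variables $(m_0,\zeta,\nu)$ just constructed. With constants that may depend on $\varrho$ and $T$,
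\begin{equation}\label{close}
\|Z_k-\zeta_k\|_{L^2}+\big\|\psi_\eps(\tilde\xi_k^Y)-s_k-\eps\Gamma_k\big\|_{L^2}\le C\eps^{3/2},
\end{equation}
\begin{equation}\label{costclose}
\big|J(\hat\gamma)-\E_{Q^\theta}\,\mathcal C_h\big|\le C\Big(\eps+h\sum_{k<N}\E|\theta_k-\hat\theta_k|^2\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
The error $e_k=Z_k-\zeta_k$ satisfies
\[
e_{k+1}=(1-\eps)e_k-\eps^2\sigma(Z_k,U_k)\,v(\xi_k),\qquad e_0=0 .
\]
Since $|v|\le C\eps^{-1/2}$, we have $|e_k|\le C\eps^{1/2}$. Elements of $\cH_2$ are centered under $\varphi$, so \eqref{expect} gives $\E[v(\xi_k)\mid\cF_k]=O(\eps)$ and $\E[|v(\xi_k)|^2\mid\cF_k]\le C$. Therefore
\[
\E|e_{k+1}|^2\le(1-\eps)^2\E|e_k|^2+C\eps^3\E|e_k|+C\eps^4\le(1-\eps)\E|e_k|^2+C\eps^4,
\]
and hence $\E|e_k|^2\le C\eps^3$.

The normalized increment of $\zeta$ is $\omega_k=P_k\tilde\xi_k+q_k$, where
\[
P_k=\sigma(\zeta_k,U_k)^{-1}\sigma(Z_k,U_k),\qquad q_k=\sigma(\zeta_k,U_k)^{-1}e_k .
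\]
These are $\cF_k$-measurable and satisfy $|P_k-I|+|q_k|\le C|e_k|$. Thus $|\psi_\eps(\omega_k^Y)-\psi_\eps(\tilde\xi_k^Y)|\le C|e_k|(1+|\tilde\xi_k|)^3$. Together with \eqref{sk}, this proves \eqref{close}.

By Lemmas~\ref{lem:exact} and~\ref{lem:maps}(i), the law of $\tilde\xi_k$ given $\cF_k$ has score
\[
\beta\cdot\omega+S^0+\partial^*v_1+\partial^*v_2=\beta\cdot\omega+S+(\hat\theta_k-\Gamma)\cdot\psi,
\]
with coefficients evaluated at $(Z_k,U_k)$. Given $\cF_k$ and $W$, the variable $\nu_k$ is Gaussian with identity covariance. Its mean differs from $\eps\Gamma(Z_k,U_k)$ by $O(\eps^2)$ in conditional $L^2$ given $\cF_k$. Up to $O(\eps^2)$ in Hellinger distance, it is therefore independent of $\tilde\xi_k$ and has mean exactly $\eps\Gamma(Z_k,U_k)$.

Compare with \eqref{tiltscore}, using Lemma~\ref{lem:maps}(ii) and the Lipschitz continuity of the coefficients. The conditional law of $(\omega_k,\nu_k)$ is within Hellinger distance
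\[
C\big(\eps^2+|e_k|+\eps|\theta_k-\hat\theta_k|\big)
\]
of \eqref{tilted}. As $N=T\eps^{-2}$, Lemma~\ref{lem:sequential} bounds the total variation distance between the law of $(m_0,\zeta,\nu)$ and $Q^\theta$ by the right side of \eqref{costclose}. Finally, $\mathcal C_h$ is bounded, and $|J(\hat\gamma)-\E\,\mathcal C_h|\le C\eps$ because the costs are Lipschitz.
\end{proof}

\subsection{The Limit of the Optimal Costs}

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{A1} and~\ref{A2}, every regular scheme satisfies
\[
\lim_{h\to0}J_h^*=J_\Gamma^* .
\]
\end{theorem}

We prove the two inequalities separately. For the first, the controller of the scheme extracts $G$ from its samples.

\begin{proof}[Proof that $\limsup J_h^*\le J^*_\Gamma$]
Take an admissible policy based on $\bar Y=(Y,G)$, with times $t_0,\dots,t_L$. We modify its stages in reverse order, each time changing the cost by an arbitrarily small amount. The aim is that stage $j$ draws its action from a finite set, with probabilities $p_j(\cdot\mid\bar Y_{[0,t_j]})$ that are continuous in the path.

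Suppose this has been done for the stages after $j$. The conditional remaining cost is then bounded and continuous in the action at stage $j$, because solutions of \eqref{sde}--\eqref{ghost} depend continuously on a constant action. By dominated convergence, we may make $\gamma_j$ finite valued. We then approximate the indicators of its level sets by a continuous probability vector, in $L^1$ of the law of $\bar Y_{[0,t_j]}$. This law depends only on the earlier stages.

The resulting policy has cost
\begin{equation}\label{openloop}
\sum_{\mathbf u}\E\Big[\mathcal C(Z^{\mathbf u},\mathbf u)\prod_jp_j\big(u_j\mid\bar Y^{\mathbf u}_{[0,t_j]}\big)\Big].
\end{equation}
The sum runs over finitely many action sequences $\mathbf u$. Here $(Z^{\mathbf u},G^{\mathbf u})$ is the open loop solution and $\mathcal C$ is the pathwise cost.

In the scheme, let $k_0=\lfloor1/\eps\rfloor$ and $\Delta_i=\zeta^Y_{i+1}-\zeta^Y_i$. Project the matrix $(k_0h)^{-1}\sum_{i=k-k_0}^{k-1}\Delta_i\Delta_i^\top$ onto $\{K^{-1}I\le A\le KI\}$, and let $\hat\tau_k$ be the Cholesky factor of the projection. For $k<k_0$, put $\hat\tau_k=I$. Define
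\[
G^h_k=\eps\sum_{i<k}\psi(\hat\tau_i^{-1}\Delta_i/\eps).
\]
At step $\lceil t_j/h\rceil$, draw the action from $p_j$, evaluated on the linear interpolation of $(\zeta^Y,G^h)$. The cost of this randomized sampled policy has the same form as \eqref{openloop}. It therefore suffices to prove that $(\zeta,G^h)$ converges weakly to $(Z^{\mathbf u},G^{\mathbf u})$ under each open loop sequence $\mathbf u$.

Let $P_k=\hat\tau_k^{-1}\tau(\zeta_k,U_k)$, which is bounded. If the action is constant over steps $k-k_0,\dots,k$, then \eqref{expect} and orthogonality of martingale differences give
\[
\E|P_k-I|\le C\big(k_0^{-1/2}+\sqrt{k_0h}+\eps\big).
\]
There are only $O(k_0)$ other steps, so $h\sum_k\E|P_k-I|\to0$. Since $\psi$ is odd, $\psi(P\omega^Y)$ is centered under $\varphi$ for every matrix $P$. By \eqref{expect}, the vector $(\omega_k,\psi(P_k\omega_k^Y))$ thus has conditional mean and covariance
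\[
\eps\,(\beta,\Gamma)(\zeta_k,U_k)+O(\eps|P_k-I|+\eps^2),\qquad I+O(|P_k-I|+\eps).
\]
Its fourth moments are bounded. Hence the jumps of $(\zeta,G^h)$ vanish, and its accumulated conditional means and covariances approximate those of the well posed system \eqref{sde}--\eqref{ghost}. The diffusion approximation theorem \cite[Theorem 7.4.1]{EK}, applied on each interval of constancy, gives the weak convergence.
\end{proof}

For the converse, the controller of the diffusion would like to choose $\hat\theta_k=\Gamma(Z_k,U_k)$, which it does not know. Instead, it uses the skewness of its output as a noisy channel with feedback, and transmits $G$ through that channel by a linear code in the spirit of \cite{SK}. The resulting tilt is large and random. Its conditional mean given the simulated path, however, is close to $\Gamma$.

\begin{proof}[Proof that $\liminf J_h^*\ge J^*_\Gamma$]
Let $\gamma$ be any sampled policy.

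\emph{Step 1: the code.} Fix $\delta\in(0,1)$, $\lambda\ge1$ and $\varrho\ge1$. Partition $\U$ into $n_\delta$ Borel cells on which $\Gamma(z,\cdot)$ varies by at most $\delta$, for all $z$. Let $j_k$ be the cell containing $U_k$. We keep one register $m^j\in\R^\ell$ per cell. The seed consists of independent initial values $m_0^j\sim\mathcal N(0,\lambda I)$. With $y_k=s_k+\eps\Gamma_k$, put
\begin{equation}\label{register}
m^j_{k+1}=m_k^j+\lambda\eps\,(\nu_k-y_k)\,1_{\{j=j_k\}} .
\end{equation}
Let $\theta_k$ be the projection of $m_k^{j_k}$ onto the ball of radius $\varrho$.

Define $\hat\theta_k$ in the same way, with $y_k$ replaced by $\psi_\eps(\tilde\xi_k^Y)$. A controller that observes $(Y,G)$ can compute it. By \eqref{close},
\[
\|\theta_k-\hat\theta_k\|_{L^2}\le C\lambda\eps N\eps^{3/2}\le C\lambda\eps^{1/2}.
\]
So \eqref{costclose} gives, for fixed $\delta,\lambda,\varrho$,
\begin{equation}\label{lowertilt}
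\E_{Q^\theta}\,\mathcal C_h\ge J_\Gamma^*-o(1)\qquad(h\to0).
\end{equation}
It remains to compare the laws of $\zeta$ under $Q^\theta$ and $Q$. With $f_k=\theta_k-\Gamma_k$, the likelihood ratio is
\[
\Lambda=\frac{dQ^\theta}{dQ}=\prod_{k<N}(1+\eps f_k\cdot s_k).
\]

\emph{Step 2: a Gaussian identity.} Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and put
\[
\tilde\Lambda=\prod_{k<N}\frac{\varphi_{1-\lambda h}(y_k-\eps m_k^{j_k})}{\varphi(s_k)} .
\]
Define $\bar m_0^j=0$ and $\bar m^j_{k+1}=\bar m_k^j+\lambda h(\Gamma_k-\bar m_k^j)1_{\{j=j_k\}}$. Put $\bar f_k=\bar m_k^{j_k}-\Gamma_k$. We claim that
\begin{equation}\label{kalman}
\rho:=\E_Q[\tilde\Lambda\mid\zeta]=\prod_{k<N}\frac{\varphi(y_k-\eps\bar m_k^{j_k})}{\varphi(s_k)}=\exp\sum_{k<N}\big(\eps\bar f_k\cdot s_k-\tfrac h2|\bar f_k|^2\big).
\end{equation}
Given $\zeta$, the sequences $y_k,\Gamma_k,j_k$ are fixed, and under $Q$ the $\nu_k$ are independent $\mathcal N(\eps\Gamma_k,I)$ variables. Consider the linear Gaussian system with these $\Gamma_k$ and $j_k$, in which the outputs are $y_k=\eps m_k^{j_k}+\mathcal N(0,(1-\lambda h)I)$ and the registers follow \eqref{register}. The conditional expectation of the numerator of $\tilde\Lambda$ is the joint density of these outputs, evaluated at the given sequence.

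In this system, suppose that given the past outputs the registers are independent with laws $\mathcal N(\bar m_k^j,\lambda I)$. Then $y_k\sim\mathcal N(\eps\bar m_k^{j_k},I)$. The vector $m_k^{j_k}-\lambda\eps y_k$ is uncorrelated with $y_k$, hence independent of it. It has mean $(1-\lambda h)\bar m_k^{j_k}$ and covariance $(\lambda-\lambda^2h)I$. Adding $\lambda\eps\nu_k$ gives mean $\bar m_{k+1}^{j_k}$ and covariance $\lambda I$. The supposition therefore propagates, and \eqref{kalman} follows.

\emph{Step 3: $\rho$ is close to one under $Q$.} In this step the constants do not depend on $\delta,\lambda,\varrho$. Cut the time axis into at most $L$ blocks of at most $\lceil N/L\rceil$ steps, where $L\le N$. Let $o_i$ be the oscillation of $\zeta$ over block $i$. By Doob's inequality, $\E_Qo_i^2\le C/L$.

Within block $i$, the values of $\Gamma_k$ at visits to a given cell differ by at most $\delta+Co_i$. Also $|\bar m_k^j|\le\|\Gamma\|_\infty$. If the cell $j_k$ has already been visited $l$ times in the block, the recursion for $\bar m$ therefore gives
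\[
|\bar f_k|\le\delta+Co_i+2\|\Gamma\|_\infty(1-\lambda h)^l .
\]
Summing over visits, cells and blocks, we obtain
\[
\mathcal E:=h\sum_{k<N}\E_Q|\bar f_k|^2\le C\big(\delta^2+1/L+n_\delta L/\lambda\big).
\]
Under $Q$, the $s_k$ are martingale differences with bounded conditional second moments, and $\eps s_k$ is bounded. The $\bar f_k$ are bounded and predictable. Hence $\E_Q\rho^2\le(1+Ch)^N\le C$ and $\E_Q|\log\rho|\le C\sqrt{\mathcal E}$. Since $(\rho-1)^+\le\rho\min(1,|\log\rho|)$, the Cauchy--Schwarz inequality gives
\[
\E_Q(\rho-1)^+\le C\mathcal E^{1/4}.
\]

\emph{Step 4: $\Lambda$ is close to $\tilde\Lambda$ under $Q^\theta$.} In this step the $O(\cdot)$ terms may depend on $\lambda$ and $\varrho$. By \eqref{tiltscore} and \eqref{expect}, the conditional means of $y_k$ and $s_ks_k^\top$ under $Q^\theta$ are $\eps\theta_k+O(\eps^2)$ and $I+O(\eps)$.

As long as all registers lie in the ball of radius $\varrho$, the conditional mean increment of $\sum_j|m_k^j|^2$ is
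\[
2\lambda h\,\theta_k\cdot(\Gamma_k-\theta_k)+2\ell\lambda^2h+O(\eps^3).
\]
For small $h$, this is at most $C_\lambda h$, with $C_\lambda$ independent of $\varrho$. By optional stopping, some register leaves the ball by step $N$ with probability at most $C_{\lambda,\delta}/\varrho^2$.

If none leaves, then $y_k-\eps m_k^{j_k}=s_k-\eps f_k$ for all $k$. Taylor's formula then gives
\[
\log\frac\Lambda{\tilde\Lambda}=\sum_{k<N}\Big(\tfrac h2\big[|f_k|^2-(f_k\cdot s_k)^2+\lambda(|s_k|^2-\ell)\big]+O\big(\eps^3(1+|s_k|^3)\big)\Big).
\]
Under $Q^\theta$, the bracket has conditional mean $O(\eps)$ and bounded conditional second moment. The right side is therefore $O(\eps)$ in $L^1$. Consequently the event $B=\{\Lambda>(1+\delta)\tilde\Lambda\}$ satisfies
\[
Q^\theta(B)\le C_{\lambda,\delta}/\varrho^2+o(1).
\]

\emph{Step 5: conclusion.} We have $\E_Q[\Lambda\mid\zeta]\le(1+\delta)\rho+\E_Q[\Lambda1_B\mid\zeta]$. The total variation distance between the two laws of $\zeta$ is thus
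\[
\E_Q\big(\E_Q[\Lambda\mid\zeta]-1\big)^+\le C\big(\delta^2+1/L+n_\delta L/\lambda\big)^{1/4}+C\delta+C_{\lambda,\delta}/\varrho^2+o(1).
\]
All estimates are uniform in $\gamma$. Combine this with \eqref{lowertilt} and $J_h(\gamma)=\E_Q\,\mathcal C_h$. Then let $h\to0$, $\varrho\to\infty$, $\lambda\to\infty$, $L\to\infty$ and $\delta\to0$, in this order.
\end{proof}

\subsection{Near Optimality of Discrete-Time Policies}
By Remark~\ref{rem:nonuniform}, convergence of the optimal costs does not by itself allow a discrete policy to be applied to the raw samples. We prove that it can be, by writing the scheme as a mixture of two laws that the controller of the diffusion can both produce. One of them essentially feeds the raw samples to the policy. Neither can cost much less than $J^*$. So if the mixture is near optimal, both components are.

\begin{theorem}\label{thm:policy}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that the scheme is regular with $\Gamma$ observable. This includes the Euler--Maruyama scheme for \eqref{sde}. Then $J_h^*\to J^*$. There are constants $C$ and $C_\vartheta$, $\vartheta\in(0,1)$, such that for all small $h$ and every sampled policy $\gamma$,
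\begin{equation}\label{mainbound}
J_h(\gamma)\ge J^*-Ch^{1/4},\qquad J(\gamma)-J^*\le C_\vartheta\big(J_h(\gamma)-J^*+Ch^{1/4}\big)^{\vartheta}.
\end{equation}
In particular, if $J_h(\gamma_h)-J_h^*\to0$, then $J(\gamma_h)\to J^*$.
\end{theorem}

\begin{proof}
Put $D=\Gamma^0-\Gamma$, which is observable. On $(0,1)$, define
\[
\pi(w)=\min(w,1-w),\qquad \kappa^1(w)=\frac{\pi(w)}w,\qquad \kappa^2(w)=-\frac{\pi(w)}{1-w}.
\]
These functions are bounded by $1$ and Lipschitz. Fix $\eta\in(0,1/2)$; no constant below depends on it. For a path $\zeta$, let
\[
w_0=\eta,\qquad w_{k+1}=w_k+\eps\,\pi(w_k)\,D(\zeta_k,U_k)\cdot s_k .
\]
Since $|\eps s_k|\le C\eps^{1/4}$, this sequence stays in $(0,1)$. For the tilts $\theta_k^i=\Gamma_k+\kappa^i(w_k)D(\zeta_k,U_k)$, the likelihood ratios telescope:
\[
\frac{dQ^{\theta^1}}{dQ}=\frac{w_N}\eta,\qquad \frac{dQ^{\theta^2}}{dQ}=\frac{1-w_N}{1-\eta}.
\]
Hence
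\begin{equation}\label{mixture}
Q=\eta\,Q^{\theta^1}+(1-\eta)\,Q^{\theta^2}.
\end{equation}

For $i=1,2$, run the construction of Section~\ref{sec:sim} with $\hat w_0=\eta$ and
\[
\hat\theta_k^i=\Gamma+\kappa^i(\hat w_k)D,\qquad \hat s_k=\psi_\eps(\tilde\xi_k^Y)-\eps\Gamma,\qquad \hat w_{k+1}=\hat w_k+\eps\,\pi(\hat w_k)\,D\cdot\hat s_k .
\]
Here $\Gamma$ and $D$ are evaluated at $(Z_k,U_k)$. Both are observable, so the resulting policies $\hat\gamma^1,\hat\gamma^2$ use $Y$ alone. Thus $J(\hat\gamma^i)\ge J^*$. By \eqref{expect},
\begin{equation}\label{shat}
\E[\hat s_k\mid\cF_k]=O(\eps),\qquad \E[|\hat s_k|^2\mid\cF_k]\le C .
\end{equation}
By \eqref{close}, the difference $w_{k+1}-\hat w_{k+1}$ equals
\[
w_k-\hat w_k+\eps\big(\pi(w_k)-\pi(\hat w_k)\big)\,D(Z_k,U_k)\cdot\hat s_k
\]
plus a term of $L^2$ norm at most $C\eps^{5/2}$. Using \eqref{shat}, we get
\[
\|w_{k+1}-\hat w_{k+1}\|_{L^2}\le(1+Ch)\|w_k-\hat w_k\|_{L^2}+C\eps^{5/2}.
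\]
It follows that $\|w_k-\hat w_k\|_{L^2}\le C\eps^{1/2}$, and so $\|\theta_k^i-\hat\theta_k^i\|_{L^2}\le C\eps^{1/2}$. Now \eqref{costclose} and \eqref{mixture} give
\begin{equation}\label{convex}
\eta\big(J(\hat\gamma^1)-J^*\big)+(1-\eta)\big(J(\hat\gamma^2)-J^*\big)\le J_h(\gamma)-J^*+Ch^{1/4}=:\mathcal R .
\end{equation}
Both terms on the left are nonnegative. This proves the first part of \eqref{mainbound}, and also $J(\hat\gamma^1)-J^*\le\mathcal R/\eta$.

Under $\hat\gamma^1$, as long as $\hat w_k\le1/2$ we have $\hat\theta^1_k=\Gamma^0$ and hence $v_1=0$. By \eqref{virtualY}, the values $\zeta_k^Y$ are then exactly the samples $Y_{kh}$. So $\hat\gamma^1$ and $\gamma$, driven by the same noise, give the same trajectory unless $\hat w$ exceeds $1/2$. By \eqref{shat}, for each $p\ge2$,
\[
\E[\hat w_{k+1}^p\mid\cF_k]\le(1+C_ph)\,\hat w_k^p .
\]
The maximal inequality for nonnegative supermartingales yields
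\begin{equation}\label{exit}
\mathbb P\big(\max_{k\le N}\hat w_k>1/2\big)\le(2\eta)^pe^{C_pT}.
\end{equation}
Therefore $J(\gamma)-J^*\le\mathcal R/\eta+C_p'\eta^p$. Optimizing over $\eta$, and using that costs are bounded, gives the second part of \eqref{mainbound} with $\vartheta=p/(p+1)$, and hence with every $\vartheta\in(0,1)$.

Finally, $\limsup J_h^*\le J_\Gamma^*\le J^*$ by Theorem~\ref{thm:limit}. With the first part of \eqref{mainbound}, this gives $J_h^*\to J^*$, and the last assertion follows.
\end{proof}

We turn to the discounted criterion. For $\alpha>0$, the costs are $\E\int_0^\infty e^{-\alpha t}c(Z_t,U_t)\,dt$ and $\E\sum_khe^{-\alpha kh}c(\zeta_k,U_k)$. Admissible policies now have times $t_j\to\infty$.

\begin{theorem}\label{thm:disc}
Under Assumptions~\ref{A1} and~\ref{A2} and the discounted criterion, $J_h^*\to J_\Gamma^*$ for every regular scheme. If $\Gamma$ is observable, then $J_\Gamma^*=J^*$, and $J_h(\gamma_h)-J_h^*\to0$ implies $J(\gamma_h)\to J^*$.
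\end{theorem}

\begin{proof}
The preceding estimates are unaffected by the weight $e^{-\alpha t}$ and by taking $N=\lceil T/h\rceil$. Truncation at time $T$ changes every cost by at most $Ce^{-\alpha T}$. This gives the first claim.

If $\Gamma$ is observable, define $\hat\gamma^1,\hat\gamma^2$ by the same recursions for all times. Then \eqref{convex} holds with $Ch^{1/4}$ replaced by $\inf_T\big(C(T)h^{1/4}+Ce^{-\alpha T}\big)$, which tends to zero. Hence $\lim J_h^*\ge J^*$, so $J^*_\Gamma=J^*$. Moreover, for fixed $\eta$, the policies $\hat\gamma_h^1$ built from $\gamma_h$ satisfy $J(\hat\gamma_h^1)\to J^*$. By \eqref{exit},
\[
|J(\gamma_h)-J(\hat\gamma_h^1)|\le C\big(\eta^2e^{C_2T}+e^{-\alpha T}\big)\qquad\text{for every }T.
\]
Let $h\to0$, then $\eta\to0$, then $T\to\infty$.
\end{proof}

\section{The Euler--Maruyama Approximation in Other Coordinates}\label{sec:coord}

Let $\Phi$ be a diffeomorphism of $\R^n$ such that all derivatives of $\Phi$ and $\Phi^{-1}$ of positive order are bounded. The process $\Phi(Z)$ is again uniformly elliptic, with drift $\tilde b=D\Phi\,b+\frac12\sum_{i,j}a^{ij}\partial_{ij}\Phi$. It describes the same control problem, now observed through the nonlinear map $(\Phi^{-1})^Y$. Its Euler--Maruyama scheme, mapped back to the original coordinates, is
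\begin{equation}\label{EMPhi}
z\longmapsto\Phi^{-1}\big(\Phi(z)+h\,\tilde b(z,u)+\eps\,D\Phi(z)\sigma(z,u)\,\xi\big),\qquad \xi\sim\mathcal N(0,I).
\end{equation}
The normalized increment $F^\eps(\xi)$ is smooth in $(\eps,\xi)$, with derivatives of polynomial growth. Its Jacobian in $\xi$ has a bounded inverse, and $F^0=\xi$. By Taylor's formula,
\[
\partial_\eps F^0=\beta-\tfrac12\,\sigma^{-1}(D\Phi)^{-1}\sum_{j,k}D^2\Phi(\sigma\mathbf 1_j,\sigma\mathbf 1_k)\,H_{jk}(\xi).
\]
By Lemma~\ref{lem:malliavin}, the scheme \eqref{EMPhi} is regular, with $S=\partial^*(\partial_\eps F^0-\beta)$. Theorem~\ref{thm:limit} therefore gives the limit of its optimal costs. This limit can be wrong.

\begin{theorem}\label{thm:example}
Let $Z=(Y,X)$ be a planar Brownian motion started at the origin. Let $\U=[-1,1]$, $c=0$ and $c_T(z,u)=(u-\sin x)^2$. Consider the scheme \eqref{EMPhi} with $\Phi(y,x)=(y+\frac12\sin x\sin y,\;x)$. Then $\lim J_h^*<J^*$. Moreover, every family of sampled policies with $J_h(\gamma_h)-J_h^*\to0$ satisfies $\liminf J(\gamma_h)>J^*$.
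\end{theorem}

\begin{proof}
Since $X$ is independent of $Y$, we have $J^*=\E\sin^2X_T$ and $J(\gamma)=J^*+\E U_T^2$ for every admissible policy. Here $\psi=H_{111}/\sqrt6$, and the formula for $S$ gives
\[
\Gamma(y,x)=-\frac{\sqrt6}2\,\frac{\partial_y^2\Phi^1}{\partial_y\Phi^1}=\frac{\sqrt6}2\,\frac{\sin x\,\sin y}{2+\sin x\cos y}.
\]
Consequently
\[
\E\Big[\sin X_T\int_0^T\sin Y_t\,dG_t\Big]=\frac{\sqrt6}2\int_0^Te^{-(T-t)/2}\,\E\,\frac{\sin^2X_t\,\sin^2Y_t}{2+\sin X_t\cos Y_t}\,dt>0 .
\]
So $\E[\sin X_T\mid Y_{[0,T]},G_{[0,T]}]$ is not almost surely zero. Using it as the terminal action shows that $J_\Gamma^*<J^*$. Theorem~\ref{thm:limit} gives the first claim.

Write $\E_h$ for expectation in the scheme. The hidden coordinate is simulated exactly, so $J_h(\gamma_h)\ge J^*-2(\E_hU_N^2)^{1/2}$. Hence $\liminf\E_hU_N^2>0$.

Since $S$ is odd in $\omega$, the function $\varphi\,(1+\eps\chi_\eps S)$ is a probability density, and it has score $S$. By Lemma~\ref{lem:sequential}, the chain with this increment density is within $C\eps$ of the scheme in total variation. Its likelihood ratio with respect to the sampled Brownian motion has second moment at most $(1+Ch)^N\le C$. As $|U_N|\le1$, the Cauchy--Schwarz inequality gives
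\[
\E_hU_N^2\le C\eps+C\big(\E U_T^2\big)^{1/2}=C\eps+C\big(J(\gamma_h)-J^*\big)^{1/2}.
\]
The second claim follows.
\end{proof}

\section{Asymptotic Optimality of Finite Models}\label{sec:quant}

We return to the Euler--Maruyama scheme in the coordinates $(Y,X)$ and quantize it, as in \cite{DPY,SLY}. For an integer $L$, divide each coordinate axis into the intervals of length $1/L$ covering $[-L,L]$ and the two remaining half lines. Choose a representative point in each product cell, and a finite $1/L$-net of $\U$.

The finite POMDP has the cells as states and the points of the net as actions. Its measurement is the $Y$-part of the cell. From a cell with representative $z$, under the action $u$, it moves to each cell with the probability given to that cell by $\mathcal N(z+hb(z,u),\,ha(z,u))$. Costs are evaluated at the representatives. A policy for this model is applied to the diffusion by quantizing the samples $Y_{kh}$.

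\begin{corollary}\label{cor:finite}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Let $\gamma_{h,L}$ be any deterministic optimal policy of the finite POMDP, under the finite horizon or the discounted criterion. Then
\[
\lim_{h\to0}\,\limsup_{L\to\infty}\,J(\gamma_{h,L})=J^* .
\]
\end{corollary}

\begin{proof}
Fix $h$. Consider the kernel on $\R^n$ that rounds $(z,u)$, draws a cell as above, and then draws a point from a fixed product law on that cell, uniform if the cell is bounded. Give this model the costs of the rounded state and action. The position of $Y$ within its cell is then independent randomization, so this model has the same optimal cost as the finite POMDP.

As $L\to\infty$, its kernel converges in total variation to the Euler--Maruyama kernel, uniformly for $z$ in compact sets and $u\in\U$. This holds because the Gaussian density is jointly continuous and has locally uniform tails. The coefficients are bounded, so over any finite number of steps the Euler--Maruyama chain is tight, uniformly over policies. Coupling the two chains step by step shows that their costs differ by $o(1)$, uniformly over sampled policies. In the discounted case we first truncate the horizon.

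Hence $J_h(\gamma_{h,L})\to J_h^*$ as $L\to\infty$. For each $h$, choose $L(h)$ such that $J_h(\gamma_{h,L(h)})\le J_h^*+h$ and $J(\gamma_{h,L(h)})$ is within $h$ of the limit superior. Now apply Theorem~\ref{thm:policy} or Theorem~\ref{thm:disc}.
\end{proof}

\section{Conclusion}
For uniformly elliptic diffusions with smooth covariance, the limit of the optimal costs of a regular scheme is determined by the skewness of its observed increments, which acts as an additional sensor. When this skewness is observable, near optimal policies of the scheme are near optimal for the diffusion. This justifies Euler--Maruyama and finite POMDP approximations in the coordinates $(Y,X)$ under state dependent, controlled and correlated noise. In other coordinates the same scheme can fail. We have not obtained a rate for the upper bound on $J_h^*-J^*$, and we do not treat degenerate covariances or the average cost criterion.

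\begin{thebibliography}{99}

\bibitem{Cl} E.~Cl\'ement. Hellinger and total variation distance in approximating L\'evy driven SDEs. arXiv:2103.09648.

\bibitem{CKX} D.~Crisan, M.~Kouritzin, and J.~Xiong. Nonlinear filtering with signal dependent observation noise. \emph{Electron. J. Probab.}, 14, 2009.

\bibitem{Da} A.~M. Davie. KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}. Springer, 2014.

\bibitem{DPY} Y.~E. Demirci, S.~Pradhan, and S.~Y\"uksel. Near optimal finite model POMDP approximation of controlled diffusion with partial information. arXiv:2610.28377, 2026.

\bibitem{ENJ} N.~El Karoui, D.~H. Nguyen, and M.~Jeanblanc-Picqu\'e. Existence of an optimal Markovian filter for the control under partial observations. \emph{SIAM J. Control Optim.}, 26:1025--1061, 1988.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

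\bibitem{FP} W.~H. Fleming and E.~Pardoux. Optimal control for partially observed diffusions. \emph{SIAM J. Control Optim.}, 20:261--285, 1982.

\bibitem{FL} D.~Fudenberg and D.~K. Levine. Repeated games with frequent signals. \emph{Quart. J. Econ.}, 124, 2009.

\bibitem{HMS} M.~Hairer, J.~C. Mattingly, and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149, 2011.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.

\bibitem{JL} M.~Joannides and F.~LeGland. Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. In \emph{Proc. 36th IEEE Conference on Decision and Control}, 1997.

\bibitem{KS} A.~Kulik and M.~Scheutzow. Well-posedness, stability, and sensitivities for stochastic delay equations: a generalized coupling approach. arXiv:1808.06050.

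\bibitem{KD} H.~J. Kushner and P.~G. Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, 2001.

\bibitem{LTT} Y.~Li, X.~Tan, and S.~Tang. Discrete-time approximation of stochastic optimal control with partial observation. arXiv:2302.03329.

\bibitem{Nu} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.

\bibitem{PY} S.~Pradhan and S.~Y\"uksel. Controlled diffusions under full, partial, and decentralized information: existence of optimal policies and discrete-time approximations. \emph{SIAM J. Control Optim.}, 63:3674--3702, 2025.

\bibitem{SS} T.~Sadzik and E.~Stacchetti. Agency models with frequent actions. \emph{Econometrica}, 83, 2015.

\bibitem{SLY} N.~Saldi, T.~Linder, and S.~Y\"uksel. \emph{Finite Approximations in Discrete-Time Stochastic Control}. Springer, 2018.

\bibitem{SK} J.~P.~M. Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inform. Theory}, 12, 1966.

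\bibitem{Wa} S.~Watanabe. Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.}, 15:1--39, 1987.

\end{thebibliography}
\end{document}
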